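\documentclass[aip,cha,10pt,twocolumn,amsmath,amssymb]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kup}{\overline{\matr K}}
\newcommand{\Lup}{\overline{\matr L}}
\newcommand{\gup}{\overline{\vec g}}
\newcommand{\glo}{\underline{\vec g}}

\begin{document}

\title{An Elementary Proof of a Sufficient Condition for Phase Locking in Kuramoto Networks with Uncertain Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ba\v{c}i\'{c} et al.\ recently obtained edge-wise error bounds and a sufficient condition for phase locking in connected Kuramoto networks whose symmetric, positive couplings are specified by intervals. Their results start from an approximate flow that obeys the continuity equation and stays below the lower coupling bounds. They concern zero-winding states with phase differences of at most $\pi/2$. We give a short, self-contained proof with the same constants. The error bounds follow from the slope of the sine and one application of the Cauchy--Schwarz inequality. The locked state is an unconstrained minimum of a potential in the phases, so that no convex program or Lagrange multiplier is needed. The argument also covers couplings that vary continuously, within the given intervals, with the phase difference across their own edge.
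\end{abstract}

\maketitle

\begin{quotation}
Coupled oscillators, such as the generators of a power grid, can lock their phases only if their links can carry the flows that locking requires. These flows are easy to estimate, and a recent theorem turns a sufficiently good estimate into a guarantee of locking, even if the link strengths are uncertain. We show that the guarantee has a simple origin. For phase differences up to a right angle, the flow on a link grows with the phase difference, but never faster than on a linear link of the largest admissible strength.
\end{quotation}

\section{Introduction}

Whether a network of oscillators has a phase-locked state is a basic question about the Kuramoto model and about lossless power grids~\cite{kuramoto,survey,witthaut}. Many tests for such a state begin with a flow that is easy to compute, such as that of the linearized model, and compare it with the coupling strengths~\cite{dcb,cutset,neupane,linear}. Ba\v{c}i\'{c} et al.~\cite{source} found a test of this kind that needs only an interval for each coupling. Their main result has two parts: a bound on the error of the approximate flow on every edge, and the resulting sufficient condition for a zero-winding locked state.

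The existing proof builds on two earlier papers and has four main stages. First, the problem is recast as a constrained convex program for the edge flows~\cite{bent,hartmann}, whose objective is continued piecewise beyond the physical range~\cite{linear}. Second, an equivalence theorem recovers the phases as Lagrange multipliers and identifies their winding numbers~\cite{hartmann,linear}. Third, a Hessian bound and two Taylor expansions give a global error inequality~\cite{hartmann,linear}. Fourth, another constrained program is solved with multipliers for each edge that is not a bridge~\cite{linear,source}. A term-by-term estimate then removes the unknown couplings.

Here, we work with the phases throughout. The first two stages reduce to the fact that a continuous function tending to infinity at infinity has a minimum. The third becomes a bound on the slope of the sine, and the fourth becomes one Cauchy--Schwarz inequality, valid on all edges. Only the term-by-term estimate is kept. No result of Refs.~\onlinecite{hartmann,linear,source} is assumed. When each coupling is a continuous function of the phase difference across its edge, the same proof also replaces the appeal to Brouwer's theorem in Ref.~\onlinecite{source}.

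The theorems are due to Ba\v{c}i\'{c} et al., and the individual tools are known. Minimum principles for nonlinear resistor networks go back to Duffin and to Birkhoff and Diaz~\cite{duffin,birkhoff}. The Kuramoto potential is standard and is dual to the flow objective~\cite{chertkov}. Jafarpour et al.~\cite{torus} continue the coupling function linearly in their iteration for the flows. Our contribution is to combine such tools into a direct proof.

\section{Fundamentals and Background}

Let a finite connected graph have nodes $\VV$, oriented edges $\EE$, and incidence matrix $\matr E\in\RR^{\VV\times\EE}$, so that $(\matr E^\top\vec\theta)_e=\theta_n-\theta_m$ for $e=(n,m)$. Given frequencies $\vec\omega$ with zero sum and couplings $\matr K=\operatorname{diag}(K_e)$, a phase-locked state is a solution of
\begin{align}
    \vec\omega=\matr E\matr K\sin(\matr E^\top\vec\theta).
    \label{eq:kuramoto}
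\end{align}
Scalar functions and inequalities are applied to vectors entry by entry.

A state has \emph{zero winding} if its phase differences, reduced to $(-\pi,\pi]$, have signed sum zero around every cycle. Summing them along paths from a fixed node then gives real representatives of the phases for which $\matr E^\top\vec\theta$ is the vector of reduced differences. Conversely, the entries of $\matr E^\top\vec\theta$ telescope around every cycle. The zero-winding solutions with phase differences of at most $\pi/2$ are thus represented precisely by the solutions $\vec\theta\in\RR^\VV$ with
\begin{align}
    |(\matr E^\top\vec\theta)_e|\le\pi/2
    \qquad\text{for all } e\in\EE .
    \label{eq:principal}
\end{align}

Since only these states matter here, we may change the sine elsewhere. Put
\begin{align}
    s(x)=
    \begin{cases}
        \sin x, & |x|\le\pi/2,\\
        2x/\pi, & |x|\ge\pi/2 .
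    \end{cases}
\end{align}
This function is odd and strictly increasing, and $|s(x)-s(x')|\le|x-x'|$. In the region~\eqref{eq:principal}, Eq.~\eqref{eq:kuramoto} coincides with the \emph{continued equation}
\begin{align}
    \vec\omega=\matr E\matr K s(\matr E^\top\vec\theta),
    \qquad \vec\theta\in\RR^\VV .
    \label{eq:continued}
\end{align}

\section{Rigorous results}

Theorems~\ref{thm:global}--\ref{thm:existence} below contain the theorems with the same numbers in Ref.~\onlinecite{source}. We call $\matr K$ \emph{admissible} if
\begin{align}
    0<\underline K_e\le K_e\le\overline K_e
    \qquad\text{for all } e\in\EE ,
\end{align}
where the bounds are given. Throughout, $\vec f^\circ$ is an approximate flow with
\begin{align}
    \matr E\vec f^\circ=\vec\omega,
    \qquad
    0\le f_e^\circ\le\underline K_e .
    \label{eq:feasible}
\end{align}
As in Ref.~\onlinecite{source}, the sign condition is a choice of edge orientations. The upper bound, assumed there in strict form, ensures that the arcsines below are defined.

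We start with the global inequality, which we obtain one edge at a time.

\begin{thm}
\label{thm:global}
Let $\matr K$ be admissible, let $\vec f^\circ$ satisfy~\eqref{eq:feasible}, and let $\vec\theta^*$ solve Eq.~\eqref{eq:continued}. Put $\vec\xi=\vec f^\circ-\matr K s(\matr E^\top\vec\theta^*)$ and $g_e=\arcsin(f_e^\circ/K_e)$. Then $\matr E\vec\xi=\vec0$ and
\begin{align}
    \vec\xi^\top\matr K^{-1}\vec\xi\le\vec g^\top\vec\xi .
    \label{eq:global}
\end{align}
\end{thm}

\begin{proof}
We have $\matr E\vec\xi=\vec\omega-\vec\omega=\vec0$. With $\vec\varphi=\matr E^\top\vec\theta^*$, the number $\xi_e/K_e=s(g_e)-s(\varphi_e)$ lies between $0$ and $g_e-\varphi_e$. Hence
\begin{align*}
    \xi_e^2/K_e\le(g_e-\varphi_e)\,\xi_e .
\end{align*}
Sum over $e$ and use $\vec\varphi^\top\vec\xi=(\vec\theta^*)^\top\matr E\vec\xi=0$.
\end{proof}

The edge-wise bounds are expressed through the symmetric matrix
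\begin{align}
    \matr A=\Kup-\Kup\matr E^\top\Lup^{\dagger}\matr E\Kup ,
    \label{eq:A}
\end{align}
where $\Kup=\operatorname{diag}(\overline K_e)$, $\Lup=\matr E\Kup\matr E^\top$, and $\dagger$ is the pseudoinverse. In the notation of Ref.~\onlinecite{source}, $\matr A=\overline{\matr\Pi}\,\Kup$ and $A_{e,e}=\overline K_e\overline\Pi_{e,e}$. Equation~\eqref{eq:A} shows that
\begin{align}
    \matr A\Kup^{-1}\vec\zeta=\vec\zeta
    \qquad\text{whenever } \matr E\vec\zeta=\vec0 .
    \label{eq:reproduce}
\end{align}
Since $\Lup$ and $\matr E$ have the same range, $\Lup\,\Lup^\dagger\matr E=\matr E$, and so $\matr E\matr A=\matr 0$. Applying~\eqref{eq:reproduce} to the columns of $\matr A$ gives $\matr A=\matr A\Kup^{-1}\matr A$. Thus $\matr A$ is positive semidefinite.

Write $\matr A=\matr A^+-\matr A^-$ with $A^\pm_{e,e'}=\max(\pm A_{e,e'},0)$. The constants of Ref.~\onlinecite{source} are built from
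\begin{align*}
    \underline g_e=\arcsin(f_e^\circ/\overline K_e),
    \qquad
    \overline g_e=\arcsin(f_e^\circ/\underline K_e),
\end{align*}
and read
\begin{align}
    \underline\kappa_e&=\tfrac12\big(\matr A^+\glo-\matr A^-\gup\big)_e ,
    \label{eq:kappa-lo}\\
    \overline\kappa_e&=\tfrac12\big(\matr A^+\gup-\matr A^-\glo\big)_e ,
    \\
    \overline\chi_e&=\tfrac12\Big[A_{e,e}\big(\gup^{\top}\matr A^+\gup-\glo^{\top}\matr A^-\glo\big)\Big]^{1/2}.
    \label{eq:chi}
\end{align}
For admissible $\matr K$ we have $\vec0\le\glo\le\vec g\le\gup$. Comparing term by term, as in that paper, gives
\begin{align}
    2\underline\kappa_e\le(\matr A\vec g)_e\le2\overline\kappa_e,
    \quad
    0\le A_{e,e}\,\vec g^\top\matr A\vec g\le4\overline\chi_e^2 .
    \label{eq:termwise}
\end{align}
In particular, the radicand in Eq.~\eqref{eq:chi} is nonnegative.

\begin{thm}
\label{thm:edge}
Under the assumptions of Theorem~\ref{thm:global}, every edge $e$ satisfies
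\begin{align}
    \underline\kappa_e-\overline\chi_e\le\xi_e\le\overline\kappa_e+\overline\chi_e .
    \label{eq:edge}
\end{align}
In particular, this holds for $\vec\xi=\vec f^\circ-\matr K\sin(\matr E^\top\vec\theta^*)$ whenever $\vec\theta^*$ is a zero-winding solution of Eq.~\eqref{eq:kuramoto} with phase differences of at most $\pi/2$ on all edges.
\end{thm}

\begin{proof}
Put $\vec y=\vec g-2\Kup^{-1}\vec\xi$. By Eq.~\eqref{eq:reproduce}, $\matr A\vec y=\matr A\vec g-2\vec\xi$ and
\begin{align*}
    \vec y^\top\matr A\vec y
    =\vec g^\top\matr A\vec g-4\big(\vec g^\top\vec\xi-\vec\xi^\top\Kup^{-1}\vec\xi\big).
\end{align*}
The bracket is nonnegative by Eq.~\eqref{eq:global}, because $K_e\le\overline K_e$. The Cauchy--Schwarz inequality for the form $\matr A$, applied to $\vec y$ and the $e$-th unit vector, now gives
\begin{align*}
    \big[(\matr A\vec g)_e-2\xi_e\big]^2
    \le A_{e,e}\,\vec y^\top\matr A\vec y
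    \le A_{e,e}\,\vec g^\top\matr A\vec g .
\end{align*}
By Eq.~\eqref{eq:termwise}, $\xi_e$ is therefore within $\overline\chi_e$ of the number $(\matr A\vec g)_e/2\in[\underline\kappa_e,\overline\kappa_e]$. The last assertion follows because Eqs.~\eqref{eq:kuramoto} and~\eqref{eq:continued} agree in the region~\eqref{eq:principal}.
\end{proof}

Reference~\onlinecite{source} sets the three constants to zero on bridges by a separate definition. Formulas~\eqref{eq:kappa-lo}--\eqref{eq:chi} give the same values. Indeed, the columns of $\matr A$ lie in $\ker\matr E$ and hence vanish on a bridge $e$, so row $e$ of $\matr A$ is zero.

Both proofs use classical devices. The identity $\vec\varphi^\top\vec\xi=0$ is Tellegen's theorem~\cite{tellegen}. The vector $\vec y$ is the usual reflection associated with a firmly nonexpansive map~\cite{bauschke}, and centering the error at a midpoint is the idea of the hypercircle method~\cite{prager}.

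We turn to existence. The continued equation always has a solution, and Theorem~\ref{thm:edge} applies to it however large its phase differences may be. It only remains to check that they are small.

\begin{thm}[Robust existence]
\label{thm:existence}
Let $\vec f^\circ$ satisfy~\eqref{eq:feasible}, and let $0<\gamma_e\le\pi/2$. Suppose that on every edge
\begin{align}
    f_e^\circ-\overline\kappa_e-\overline\chi_e&\ge-\underline K_e\sin\gamma_e,
    \label{eq:test-lo}\\
    f_e^\circ-\underline\kappa_e+\overline\chi_e&\le\underline K_e\sin\gamma_e .
    \label{eq:test-up}
\end{align}
Then, for each admissible $\matr K$, Eq.~\eqref{eq:kuramoto} has a zero-winding solution with $|\theta_n^*-\theta_m^*|\le\gamma_e$ on all edges $e=(n,m)$.
\end{thm}

\begin{proof}
Each function
\begin{align}
    U_e(x)=\int_0^x\big[K_e s(t)-f_e^\circ\big]\,dt
    \label{eq:potential}
\end{align}
is continuously differentiable and tends to $+\infty$ as $|x|\to\infty$. Hence $\sum_eU_e(\varphi_e)$ attains a minimum on the subspace $\{\matr E^\top\vec\theta:\vec\theta\in\RR^\VV\}$, say at $\vec\varphi=\matr E^\top\vec\theta^*$. Its gradient with respect to $\vec\theta$ vanishes there:
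\begin{align*}
    \matr E\big[\matr K s(\matr E^\top\vec\theta^*)-\vec f^\circ\big]=\vec0 .
\end{align*}
This is Eq.~\eqref{eq:continued}. Theorem~\ref{thm:edge} and conditions~\eqref{eq:test-lo} and~\eqref{eq:test-up} give
\begin{align*}
    K_e|s(\varphi_e)|=|f_e^\circ-\xi_e|
    \le\underline K_e\sin\gamma_e\le K_e s(\gamma_e).
\end{align*}
As $s$ is odd and strictly increasing, $|\varphi_e|\le\gamma_e$. So $\vec\theta^*$ lies in the region~\eqref{eq:principal}, where it has zero winding and solves Eq.~\eqref{eq:kuramoto}.
\end{proof}

This completes the proof of the main result of Ref.~\onlinecite{source}. The limiting cases $f_e^\circ=\underline K_e$ and $\gamma_e=\pi/2$, which are excluded there, required no extra work.

\section{Examples and applications}

\subsection{A single ring}

On a ring, the error bound has a direct electrical meaning. Here $\ker\matr E$ is spanned by a vector $\vec c$ with entries $\pm1$, so $\vec\xi=\ell\vec c$ for a loop flow $\ell$. With $R=\sum_e1/\overline K_e$, Theorem~\ref{thm:global} gives
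\begin{align}
    R\,\ell^2\le\ell\,\vec c^\top\vec g .
\end{align}
Thus $\ell$ lies between $0$ and $\vec c^\top\vec g/R$. The number $\vec c^\top\vec g$ is the amount by which the angles needed to carry $\vec f^\circ$ fail to close around the ring. The error is at most the current that a voltage of this size would drive through the resistances $1/\overline K_e$ in series. Since $\matr A=\vec c\vec c^\top/R$ on a ring, the Cauchy--Schwarz step in Theorem~\ref{thm:edge} returns exactly this interval.

\subsection{State-dependent couplings}

The proof of Theorem~\ref{thm:existence} uses neither convexity of the potential nor uniqueness of its minimum. A coupling may therefore depend on the phase difference across its edge.

\begin{cor}
\label{cor:adaptive}
Assume the hypotheses of Theorem~\ref{thm:existence}, and let $k_e:[-\gamma_e,\gamma_e]\to[\underline K_e,\overline K_e]$ be continuous for each edge. Then there is $\vec\theta^*\in\RR^\VV$ such that $\vec\varphi=\matr E^\top\vec\theta^*$ satisfies $|\varphi_e|\le\gamma_e$ on all edges and Eq.~\eqref{eq:kuramoto} holds with $K_e=k_e(\varphi_e)$.
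\end{cor}

\begin{proof}
Extend $k_e$ continuously to $\RR$ by its endpoint values, and replace $K_e$ by $k_e(t)$ in Eq.~\eqref{eq:potential}. Since $k_e\ge\underline K_e>0$, each $U_e$ still tends to $+\infty$, so a minimum exists. It solves Eq.~\eqref{eq:continued} with the admissible couplings $K_e=k_e(\varphi_e)$. The rest of the proof of Theorem~\ref{thm:existence} applies to this fixed $\matr K$.
\end{proof}

In the Hebbian network of Ref.~\onlinecite{source}, the stationary couplings are $k_e(x)=K_0+\alpha\cos x$ with $K_0,\alpha>0$. If conditions~\eqref{eq:feasible}, \eqref{eq:test-lo}, and~\eqref{eq:test-up} hold with
\begin{align}
    \underline K_e=K_0+\alpha\cos\gamma_e,
    \qquad
    \overline K_e=K_0+\alpha ,
\end{align}
then Corollary~\ref{cor:adaptive} yields an equilibrium of the adaptive network with phase differences of at most $\gamma_e$. This is the self-consistent existence statement that Ref.~\onlinecite{source} obtains from Brouwer's theorem. We make no claim about the stability of this equilibrium.

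\section{Conclusion}

We have reproved the error bounds and the sufficient condition for zero-winding phase locking of Ba\v{c}i\'{c} et al., with unchanged constants and no added hypothesis. Besides linear algebra, the proof uses three facts: the continued sine has slope between zero and one, a positive semidefinite form obeys the Cauchy--Schwarz inequality, and a potential that grows at infinity has a minimum.

The argument does rely on lossless flows, both for the potential and for the identity $\vec\varphi^\top\vec\xi=0$. It therefore does not settle the extension to the Sakaguchi--Kuramoto model proposed in Ref.~\onlinecite{source}.

\end{document}
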